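# A Lipschitz Michael–Type Theorem for Perturbed Nonsmooth Subanalytic Variational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the solution map $S$ of a perturbed variational inclusion $p\in F(x)+H(x)+G(x)$ in finite dimensions. Solutions need not be isolated, and solution sets need not be convex. Assume that the graph of $S$ is closed and subanalytic near a reference point. We ask when nearby points can be corrected to exact solutions by an operator that fixes solutions and is Lipschitz in both the point and the perturbation. We prove that this is possible if and only if $S$ is pseudo–Lipschitz and its values are uniformly linearly locally contractible. In particular, a continuous operator with a linear error bound can be replaced locally by a Lipschitz one. This is a Lipschitz counterpart of Michael's finite–dimensional selection theorem, and it fails without subanalyticity. We deduce a linearization theorem in terms of Clarke's Jacobian and a Lipschitz Bartle–Graves theorem for subanalytic constraint systems.

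**AMS (MOS) Subject Classification Codes:** 49J53, 47H04, 54C65, 32B20, 49M15

**Key Words:** Aubin property, variational inclusion, subanalytic set, Lipschitz selection, Lipschitz retraction, Clarke's Jacobian, Lipschitz stratification.

## 1. Introduction

Many equilibrium models have more unknowns than equations. A typical one asks for a state $k$ in a closed convex set $\mathcal K\subset\mathbb R^m$ and a control $u$ such that

$$\langle f(k,u)-p,\;k'-k\rangle\ge0\quad\text{for all }k'\in\mathcal K,\tag{1.1}$$

where $p$ is a perturbation. Put $x=(k,u)$ and let $G(x)$ be the normal cone to $\mathcal K$ at $k$. Then (1.1) takes the form

$$p\in F(x)+H(x)+G(x),\tag{1.2}$$

with $F,H:\mathbb R^n\to\mathbb R^m$ and $G:\mathbb R^n\rightrightarrows\mathbb R^m$. Systems of equations and inequalities have the same form. We write $S(p)$ for the solution set of (1.2) and fix $x^\star\in S(0)$.

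Argyros and Hilout [1] analysed a Newton–Steffensen method for (1.2) with $p=0$, $n=m$ and $F$ locally Lipschitz and subanalytic. With $\partial^\circ F$ denoting Clarke's Jacobian, their regularity hypothesis is that, for every $A\in\partial^\circ F(x^\star)$,

$$\big(A(\cdot-x^\star)+H+G\big)^{-1}\ \text{ is pseudo–Lipschitz around }(-F(x^\star),x^\star).\tag{1.3}$$

They raise the case $n\ne m$ in [1, Remark 8]. When solutions are not isolated, such a hypothesis says that a nearby solution exists, but not that it can be chosen in a stable way. Indeed, a map $S$ with closed graph is pseudo–Lipschitz around $(0,x^\star)$ exactly when some map $R$, defined near this point and possibly discontinuous, satisfies

$$R(p,x)\in S(p),\qquad |R(p,x)-x|\le\kappa\,\operatorname{dist}\big((p,x),\operatorname{gph}S\big)\tag{1.4}$$

for a constant $\kappa$. We call $R$ a *solution operator*. The model is the limit of a Newton–type iteration started at $x$. Our question is: **when can $R$ be taken Lipschitz?** A Lipschitz $R$ provides a Lipschitz branch of solutions through every nearby solution, and it extends partial Lipschitz branches.

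The classical answers concern single–valued or convex–valued maps. The single–valued case is strong regularity, for which criteria are due to Clarke [6], Robinson [19] and Izmailov [10]. For convex values one uses the Steiner point [2, Chapter 9]. The finer selection theorems in [8, 16] also require convex values. Under hypotheses like (1.3), Pourciau [17] and Cibulka, Dontchev and Veliov [5] obtain openness. Dontchev asked for a continuous calm right inverse when all matrices in Clarke's Jacobian are surjective [4, §1].

For nonconvex values, Michael's theorem [13] replaces convexity by local connectivity conditions, but gives only continuous selections. Lipschitz extension theorems such as [12] have a fixed target and assume that spheres already have Lipschitz fillings. The bi–Lipschitz triviality theorems of [14, 15, 21] hold along the pieces of a partition of the parameter space, and do not compare different pieces.

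Our main result, Theorem 7, answers the question when the graph of $S$ is locally closed and subanalytic. The following properties are then equivalent near $(0,x^\star)$:

- $S$ is pseudo–Lipschitz, and each small ball of $S(p)$ contracts in the concentric ball of $S(p)$ that is a fixed number of times larger;
- $S$ has a continuous solution operator;
- $S$ has a Lipschitz solution operator.

The contractions are only assumed continuous. The solution sets may be singular, and their topological type may change with $p$. We know of no earlier criterion of this kind for nonconvex solution sets.

Section 2 recalls the tools from subanalytic geometry. Section 3 proves the main theorem. In Section 4 we derive conditions in terms of Jacobians and show by examples that the hypotheses are needed.

## 2. Background material

Norms are Euclidean, $\mathbb B_r(z)$ is the closed ball, and $d_M(z)=\operatorname{dist}(z,M)$, with $d_\emptyset=+\infty$. The standard $k$–simplex is $\Delta^k$. Points of $\mathbb R^m\times\mathbb R^n$ are written $z=(p,x)$, and $\pi(z)=p$. We allow $m=0$. A map $\psi$ is *vertical* if $\pi\circ\psi=\pi$. It *fixes* $M$ if $\psi(z)=z$ at every point of $M$ in its domain.

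**Definition 1.** $S$ is *pseudo–Lipschitz* around $(0,x^\star)\in\operatorname{gph}S$ if there are $\ell,a>0$ such that $\operatorname{dist}(x,S(p'))\le\ell|p-p'|$ for all $p,p'\in\mathbb B_a(0)$ and $x\in S(p)\cap\mathbb B_a(x^\star)$.

**Definition 2.** A set $X\subset\mathbb R^n$ is *$\lambda$–contractible in a ball $B$* if the inclusion

$$X\cap\mathbb B_s(x)\hookrightarrow X\cap\mathbb B_{\lambda s}(x)$$

is homotopic to a constant whenever $x\in X$ and $\mathbb B_s(x)\subset B$. The map $S$ is *linearly locally contractible* around $(0,x^\star)$ if there are $\lambda\ge1$ and $a>0$ such that $S(p)$ is $\lambda$–contractible in $\mathbb B_a(x^\star)$ for all $|p|\le a$.

**Definition 3.** Let $M\subset\mathbb R^m\times\mathbb R^n$ be closed. A *correction* of a set $U$ onto $M$ is a vertical map $\rho:U\to M$ that fixes $M$. It is a *$\kappa$–correction* if it is continuous and $|\rho(z)-z|\le\kappa\,d_M(z)$ on $U$.

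For $M=\operatorname{gph}S$, continuous solution operators correspond to $\kappa$–corrections through $\rho(p,x)=(p,R(p,x))$. We shall use two elementary facts.

**(F1)** If $\rho$ is a $\kappa$–correction of a set containing $\{p\}\times B$, then the fibre $\{x:(p,x)\in M\}$ is $(1+\kappa)$–contractible in the ball $B$. To see this, apply $\rho$ to the radial contraction of $\mathbb B_s(x)$.

**(F2)** If $z_0\in M$, and $\psi$ is $K$–Lipschitz on $\mathbb B_r(z_0)$ and fixes $M$, then $d_M(\psi(z))\le Kd_M(z)$ and $|\psi(z)-z|\le(K+1)d_M(z)$ on $\mathbb B_{r/2}(z_0)$. To see this, compare $z$ with a nearest point of $M$.

*Definable* means globally subanalytic; see [7]. Compact subanalytic sets are definable and triangulable. Sets obtained from definable sets by first–order formulas are definable, and the boundary of a definable set has empty interior. A family $(E_t)$ is definable if $\{(t,z):z\in E_t\}$ is. Families of maps are treated through their graphs. "Uniformly" always means independently of the parameter $t$.

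A unit vector $e$ is *regular* for a definable family $(Z_t)$ if there is $\alpha>0$ such that $\operatorname{dist}(e,T_zZ_t)\ge\alpha$ whenever $Z_t$ is a $C^1$ submanifold near $z\in Z_t$.

**Lemma 4** (Valette [21, 22]). *Let $(Z_t)$ be a definable family of subsets of $\mathbb R^q$.*

1. *If the last coordinate vector is regular for $(Z_t)$, then $Z_t$ is contained in the union of the graphs of functions $\xi_{1,t}\le\dots\le\xi_{b,t}:\mathbb R^{q-1}\to\mathbb R$. These form finitely many definable, uniformly Lipschitz families.*
2. *If every $Z_t$ has empty interior, there is a definable family of uniformly bi–Lipschitz homeomorphisms $h_t$ of $\mathbb R^q$ such that the last coordinate vector is regular for $(h_t(Z_t))$.*

**Lemma 5** (Lipschitz stratification [9, 14, 15]). *Let $(N_t)$ be a definable family of compact subsets of the unit ball of $\mathbb R^q$. There are $C\ge1$ and definable families of closed sets*

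$$\emptyset=N_t^{-1}\subset N_t^0\subset\dots\subset N_t^q=N_t$$

*with the following properties.*

1. *Each $N_t^j\setminus N_t^{j-1}$ is empty or a $C^1$ submanifold of dimension $j$. Its tangent space at $z$ is denoted by $T_z$.*
2. *Let $a\in N_t^j\setminus N_t^{j-1}$, $u\in T_a$, $|u|\le1$ and $0<s\le\min\{1,\operatorname{dist}(a,N_t^{j-1})\}$. Then there is a $(C/s)$–Lipschitz vector field $v$ on $\mathbb R^q$ with $v(a)=u$ and $v(z)\in T_z$ for all $z\in N_t$.*

Stratifications satisfying Mostowski's inequalities uniformly in $t$ are given by [9, §1.3]. These inequalities allow Lipschitz tangent fields to be extended over successive skeleta, with a loss depending only on $q$ and the constants in the inequalities; see [14] and [15, §1]. Property 2 is this extension, applied to the field equal to $u$ at $a$ and to $0$ on $N_t^{j-1}$, followed by Kirszbraun's theorem.

**Lemma 6.**

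1. (Lacher [11]) *A continuous surjection between compact triangulable spaces is a homotopy equivalence if each fibre is homeomorphic to a compact convex set.*
2. (Brezis [3]) *Let $v$ be a Lipschitz vector field on an open set $U$, and let $N$ be relatively closed in $U$. Suppose that for each $z\in N$ the vector $v(z)$ is tangent at $z$ to a $C^1$ submanifold contained in $N$. Then the local flow of $v$ preserves $N$ in both time directions.*

## 3. Existence of Lipschitz solution operators

**Theorem 7.** *Let $S:\mathbb R^m\rightrightarrows\mathbb R^n$ and $x^\star\in S(0)$. Suppose that the intersection of $\operatorname{gph}S$ with some closed ball centred at $(0,x^\star)$ is closed and subanalytic. The following are equivalent.*

**(a)** *$S$ is pseudo–Lipschitz and linearly locally contractible around $(0,x^\star)$.*

**(b)** *$S$ has a continuous solution operator (1.4) near $(0,x^\star)$.*

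**(c)** *$S$ has a Lipschitz solution operator (1.4) near $(0,x^\star)$.*

The main implication is (b) ⇒ (c). We prove it by induction on $m$ in the following uniform form.

**Proposition 8.** *Let $(M_t)$ be a definable family of closed subsets of $\mathbb R^m\times\mathbb R^n$, and let $\kappa\ge1$. There is $K\ge1$ with the following property. If $\mathbb B_r(z_0)$ has a $\kappa$–correction onto $M_t$ and $d_{M_t}(z_0)\le r/K$, then $\mathbb B_{r/K}(z_0)$ has a $K$–Lipschitz $K$–correction onto $M_t$.*

The given correction is not assumed definable. Three lemmas settle the case $m=0$. The first is a variant of the construction in [21]. A *lattice cell* is a product of sets of the form $\{i\}$ or $(i,i+1)$, with $i\in\mathbb Z$.

**Lemma 9.** *Let finitely many definable families $(E_t)$ of subsets of a fixed ball of $\mathbb R^q$ be given. There are an integer $b$ and a definable family of uniformly Lipschitz surjections $\Phi_t:\mathbb R^q\to\mathbb R^q$ such that:*

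1. *every fibre of $\Phi_t$ is a product of compact intervals;*
2. *each $\Phi_t^{-1}(E_t)$ is a union of lattice cells contained in $[1,b]^q$.*

*Proof.* We use induction on $q$, the case $q=0$ being trivial, and omit $t$. Apply both parts of Lemma 4 to the union of the boundaries of the sets $E$. We may assume $h(0)=0$, so all sets $h(E)$ lie in a fixed ball $\mathbb B_c(0)$. Their boundaries lie in the graphs of $\xi_1\le\dots\le\xi_b$. This remains true after truncating each $\xi_i$ to $[-c,c]$.

For $y\in\mathbb R^{q-1}$ put $\xi(y,i)=\xi_i(y)$. Extend $\xi(y,\cdot)$ affinely between consecutive integers, and with slope $1$ outside $[1,b]$. Then $\xi$ is uniformly Lipschitz, and $\xi(y,\cdot)$ is nondecreasing and onto.

Let $I$ be one of the points or open intervals into which $1,\dots,b$ divide $\mathbb R$. The set $\{y\}\times\xi(y,I)$ is either a point or an interval that misses the boundary of $h(E)$. It is therefore contained in $h(E)$ or disjoint from it. Let $E_I$ be the set of $y$ for which it is contained in $h(E)$. These sets form uniformly bounded definable families, and $E_I=\emptyset$ when $I$ is unbounded.

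Let $\Phi'$ be the map given by the induction hypothesis for all the sets $E_I$, and put

$$\Phi(\zeta,s)=h^{-1}\big(\Phi'(\zeta),\,\xi(\Phi'(\zeta),s)\big).$$

A fibre of $\Phi$ is the product of a fibre of $\Phi'$ and a compact interval. Moreover $\Phi^{-1}(E)=\bigcup_I\Phi'^{-1}(E_I)\times I$. Enlarging $b$ if necessary completes the proof. □

**Lemma 10.** *Let $k\ge1$, let $(Y_t)$ be a definable family of compact subsets of the unit ball of $\mathbb R^n$, and let $u_t:\partial\Delta^k\to Y_t$ be a definable family of uniformly Lipschitz maps. There is a definable family of uniformly Lipschitz extensions $U_t:\Delta^k\to Y_t$ whose parameter set contains every $t$ for which $u_t$ is homotopic to a constant in $Y_t$.*

*Proof.* Apply Lemma 9 to $W=\Delta^k\times Y_t$ and to the graphs $W_\sigma$ of $u_t|_\sigma$, where $\sigma$ runs over the proper faces of $\Delta^k$. The sets $Q=\Phi_t^{-1}(W)$ and $Q_\sigma=\Phi_t^{-1}(W_\sigma)$ are subcomplexes of a fixed finite cubical complex. Hence only finitely many configurations $(Q,(Q_\sigma))$ occur. By Lemma 6, $\Phi_t:Q\to W$ is a homotopy equivalence and each $Q_\sigma$ is contractible.

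Suppose that $u_t$ is homotopic to a constant. Induction over the faces gives a piecewise linear map $\psi:\partial\Delta^k\to Q$ with $\psi(\sigma)\subset Q_\sigma$. Then

$$\Phi_t\circ\psi=(\varphi,\,u_t\circ\varphi)\ \text{ on }\partial\Delta^k,\qquad\text{with }\varphi(\sigma)\subset\sigma.\tag{3.1}$$

The maps $\varphi_\tau=(1-\tau)\,\mathrm{id}+\tau\varphi$, $0\le\tau\le1$, take values in $\partial\Delta^k$. Thus $\Phi_t\circ\psi$ is homotopic in $W$ to $(\mathrm{id},u_t)$, and hence to a constant. It follows that $\psi$ extends to a piecewise linear map $\Delta^k\to Q$.

For each configuration that admits a piecewise linear map $\psi:\Delta^k\to Q$ with $\psi(\sigma)\subset Q_\sigma$, fix one such map. The parameters $t$ with these configurations form a definable set. For these $t$, let $v$ be the second component of $\Phi_t\circ\psi$, and define $\varphi$ by (3.1). With $o$ the barycentre and $a\in\partial\Delta^k$, put

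$$U_t\big(o+s(a-o)\big)=\begin{cases}v\big(o+2s(a-o)\big),&0\le s\le\frac12,\\[2pt] u_t\big(\varphi_{2-2s}(a)\big),&\frac12\le s\le1.\end{cases}$$

This map extends $u_t$. Only finitely many maps $\psi$ are used, so the family is definable and uniformly Lipschitz. □

The next proof follows the usual Whitney scheme, as in [12]. Lemma 10 suffices for it because the scheme has boundedly many stages, so the maps to be filled at each stage belong to one definable family.

**Lemma 11.** *Let $(X_t)$ be a definable family of closed subsets of $\mathbb R^n$, and let $\lambda\ge1$. There is $K$ with the following property. If $x_0\in X_t$ and $X_t$ is $\lambda$–contractible in $\mathbb B_r(x_0)$, then some $K$–Lipschitz map $\mathbb B_{r/K}(x_0)\to X_t$ fixes $X_t$.*

*Proof.* Write $X=X_t$. Take a Whitney partition of unity $(\phi_i)$ on $\mathbb R^n\setminus X$ [20, Chapter VI]. There are points $a_i\in X$, radii $r_i>0$ and a constant $C=C(n)$ such that $\phi_i$ is $(C/r_i)$–Lipschitz, at most $C$ supports contain any point, and

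$$r_i/C\le d_X(x)\le|x-a_i|\le Cr_i\quad\text{on the support of }\phi_i.$$

Call $\sigma=\{i_0<\dots<i_k\}$ a simplex if $\phi_{i_0}\cdots\phi_{i_k}$ is positive somewhere in $\mathbb B_{r/K}(x_0)$. Put $r_\sigma=r_{i_0}$. The radii attached to the vertices of $\sigma$ are comparable, and they are at most $Cr/K$.

By induction on $k$ we construct maps $u_\sigma:\Delta^k\to X$, compatible on faces. They will be $C_kr_\sigma$–Lipschitz and belong to a definable family $\mathcal U_k$. Both $C_k$ and $\mathcal U_k$ depend only on $(X_t)$, $\lambda$ and $k$. Vertices are sent to the points $a_i$.

For $k\ge1$, the faces of $\sigma$ define a map $u:\partial\Delta^k\to X$. For a constant $C'$, this map is $s$–Lipschitz and has image in $\mathbb B_s(a_{i_0})$, where $s=C'r_\sigma$. If $K$ is large, this ball lies in $\mathbb B_r(x_0)$. Then $u$ is homotopic to a constant in $Y=X\cap\mathbb B_{\lambda s}(a_{i_0})$.

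Rescale $\mathbb B_{\lambda s}(a_{i_0})$ to the unit ball. The resulting pairs $(Y,u)$ belong to one family as in Lemma 10. Its parameters are $t$, the centre, the radius and $k+1$ parameters of $\mathcal U_{k-1}$. They are subject to the first–order conditions that the faces match, that the image lies in $Y$, and that the Lipschitz bound holds. Lemma 10 gives $u_\sigma$, $\mathcal U_k$ and $C_k$. The induction ends before $k$ reaches $C$, and we choose $K$ afterwards.

Define $\rho(x)=x$ on $X$. Elsewhere in $\mathbb B_{r/K}(x_0)$ put

$$\rho(x)=u_\sigma\big((\phi_i(x))_{i\in\sigma}\big),\qquad\sigma=\{i:\phi_i(x)>0\}.$$

Then $|\rho(x)-x|$ is at most a constant times $d_X(x)$. If $x\notin X$ and $x'$ is close to $x$, the simplex of $x'$ contains that of $x$. Consequently

$$\limsup_{x'\to x}\frac{|\rho(x')-\rho(x)|}{|x'-x|}$$

is bounded by one constant at every point of the ball, whether in $X$ or not. Since the ball is convex, $\rho$ is Lipschitz with that constant. □

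When $m\ge1$, singular points of the fibres can move with unbounded speed as $p$ varies, so one cannot simply transport a retraction from fibre to fibre. We enclose the fast points in boundedly many almost vertical hypersurfaces. On these the induction hypothesis applies, and away from them transport is possible.

*Proof of Proposition 8.* It suffices to treat $z_0\in M_t$ and to construct a Lipschitz correction. The full statement then follows with $8K$ in place of $K$, by moving the centre to a nearest point of $M_t$ and using (F2). After adding translations and dilations to the parameters, we may assume $z_0=0$ and $r=1$.

For $m=0$, apply (F1) and Lemma 11. Let $m\ge1$, and assume the proposition for $m-1$. Write $M=M_t$, and let $\rho$ be the given $\kappa$–correction.

**Step 1: the hypersurfaces.** For $0<\varepsilon\le1$ put

$$\Lambda(p,x)=(p,\varepsilon x),\qquad N=\Lambda(M).$$

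We treat $\varepsilon$ as a further parameter of the family. *Until $\varepsilon$ is fixed in Step 5, all constants are independent of both $t$ and $\varepsilon$.*

The map $\Lambda$ multiplies vertical displacements by $\varepsilon$, and all distances by at least $\varepsilon$. Hence $\Lambda\rho\Lambda^{-1}$ is a $\kappa$–correction of $\mathbb B_\varepsilon(0)$ onto $N$.

Apply Lemma 5 to $N\cap\mathbb B_1(0)$. Let $e_1,\dots,e_m$ be the coordinate vectors of $\mathbb R^m\times\{0\}$. Call a point $z$ *fast* if $\operatorname{dist}(e_l,T_z)\ge1/(4m)$ for some $l$. For fixed $l$ and $j$, the vector $e_l$ is regular for the family of subsets of $N^j\setminus N^{j-1}$ defined by this inequality. By Lemma 4, the fast points lie in the zero sets of functions

$$w_i(p,y)=p_l-\theta_i(\hat p,y),\qquad i=1,\dots,b.$$

Here $b$ is a constant, $l$ depends on $i$, and $\hat p$ is $p$ without its $l$–th coordinate. The $\theta_i$ form definable families of $L$–Lipschitz functions, for a constant $L$. We include the function $p_1$ in the list and put

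$$L_1=L+1,\qquad\omega=\frac1{L_1}\min_i|w_i|.$$

Then $\omega$ is $1$–Lipschitz, vanishes at the fast points, and satisfies $\omega(z)\le|z|$.

**Step 2: local corrections away from the hypersurfaces.** Let

$$N_*=\{a\in N:\ |a|\le\varepsilon/4,\ \omega(a)>0\}.$$

We claim that, for constants $c_1\in(0,\frac12]$ and $K_1$, every ball $\mathbb B_{c_1\omega(a)}(a)$ with $a\in N_*$ has a $K_1$–Lipschitz correction onto $N$.

Put $\delta=1/(16mC)$, with $C$ from Lemma 5. Let $j$ be the least index with $\operatorname{dist}(a,N^j)\le\delta^{j+1}\omega(a)$. Let $a'$ be a nearest point of $N^j$, and put $s=\delta^j\omega(a)/2$. Then $|a-a'|\le2\delta s$, and minimality gives $\operatorname{dist}(a',N^{j-1})\ge s$. The point $a'$ is not fast, since $|a-a'|<\omega(a)$.

Apply Lemma 5 to the orthogonal projections of the $e_l$ onto $T_{a'}$. The resulting fields satisfy

$$|v_l-e_l|\le\frac1{4m}+4\delta C=\frac1{2m}\quad\text{on }\mathbb B_{2\delta s}(a).$$

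On this ball the matrix $V=(\pi v_1,\dots,\pi v_m)$ is within $1/2$ of the identity. Replace $(v_1,\dots,v_m)$ by $(v_1,\dots,v_m)V^{-1}$. The new fields are tangent to the strata and satisfy $\pi v_l=\pi e_l$. They are defined on the ball of radius $\delta^{m+n+1}\omega(a)$ about $a$. For a constant $C'$, they are bounded by $C'$ and are $(C'/\omega(a))$–Lipschitz.

For $\tau\in\mathbb R^m$, let $\Theta_\tau$ be the composition of their flows for the times $\tau_1,\dots,\tau_m$. It adds $\tau$ to $p$. By Lemma 6, it and its inverse preserve $N$. By Gronwall's inequality, both are jointly Lipschitz in $\tau$ and the point $z$, with a constant bound, as long as $|\tau|$ and $|z-a|$ are at most a small constant times $\omega(a)$.

Write $a=(p_0,y_0)$. Since $\mathbb B_{\omega(a)}(a)\subset\mathbb B_\varepsilon(0)$, (F1) and Lemma 11 give a uniformly Lipschitz correction $\rho_0$ onto $N$ of $\{p_0\}\times\mathbb B_{c\,\omega(a)}(y_0)$, for a constant $c>0$. For small $c_1$, the claim is proved by the map

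$$z=(p,y)\longmapsto\Theta_{p-p_0}\Big(\rho_0\big(\Theta_{p-p_0}^{-1}(z)\big)\Big).$$

**Step 3: gluing.** We construct a vertical $K_2$–Lipschitz map $\Psi:\mathbb R^{m+n}\to\mathbb R^{m+n}$ that fixes $N$ and satisfies

$$|z|\le\varepsilon/8,\quad d_N(z)\le c_2\,\omega(z)\quad\Longrightarrow\quad\Psi(z)\in N,\tag{3.2}$$

where $K_2$ and $c_2>0$ are constants.

By Vitali's covering lemma there are points $a_i\in N_*$, with $r_i=c_1\omega(a_i)/3$, such that the balls $\mathbb B_{r_i}(a_i)$ cover $N_*$ and the balls $\mathbb B_{r_i/5}(a_i)$ are disjoint. Two balls $\mathbb B_{3r_i}(a_i)$ that meet have radii within a factor $3$. Hence each meets boundedly many others. We can therefore colour them with boundedly many colours so that balls of one colour are disjoint.

Let $\rho_i$ be the correction from Step 2. Take a $(1/r_i)$–Lipschitz function $\chi_i$ with values in $[0,1]$, equal to $1$ on $\mathbb B_{2r_i}(a_i)$ and to $0$ outside $\mathbb B_{3r_i}(a_i)$. For each colour, consider

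$$z\longmapsto z+\sum_{i\text{ of that colour}}\chi_i(z)\big(\rho_i(z)-z\big).\tag{3.3}$$

This map is vertical and fixes $N$. It is uniformly Lipschitz, because $|\rho_i(z)-z|\le3(K_1+1)r_i$ on the $i$–th ball. Let $\Psi$ be the composition of the maps (3.3). Let $K_2\ge1$ bound the Lipschitz constants of $\Psi$ and of all partial compositions, and put $c_2=c_1/(12K_2)$.

Suppose that $z\notin N$ satisfies the hypotheses of (3.2), and let $a$ be a nearest point of $N$. Then $|a|\le\varepsilon/4$ and $\omega(a)\ge\omega(z)/2>0$. So $a\in\mathbb B_{r_i}(a_i)$ for some $i$, and

$$|z-a|\le2c_2\,\omega(a)\le4c_2\,\omega(a_i)=r_i/K_2.$$

Every partial composition fixes $a$, and therefore sends $z$ into $\mathbb B_{2r_i}(a_i)$. When the colour of $i$ is reached, the point is sent into $N$, where it stays. This proves (3.2).

**Step 4: one hypersurface.** We claim that there are constants $K_3\ge1$, $c_3\in(0,1]$ and $\varepsilon_0>0$ with the following property. For $\varepsilon\le\varepsilon_0$ and each $i$, some vertical $K_3$–Lipschitz map $\psi_i:\mathbb R^{m+n}\to\mathbb R^{m+n}$ fixes $M$ and satisfies

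$$d_M(\psi_i(z))\le K_3\,|w_i(\Lambda\psi_i(z))|\quad\text{for }|z|\le c_3.\tag{3.4}$$

Reorder the coordinates so that $w_i=p_1-\theta(\hat p,y)$. Put $\zeta=(\hat p,x)$ and

$$J(s,\zeta)=\big(s+\theta(\hat p,\varepsilon x),\,\hat p,\,x\big),\qquad M'=\{\zeta:J(0,\zeta)\in M\}.$$

The map $J$ is an $L_1$–Lipschitz bijection, and $w_i(\Lambda J(s,\zeta))=s$. The sets $M'$ form a definable family of closed subsets of $\mathbb R^{m-1}\times\mathbb R^n$.

A Lyusternik–Graves iteration gives a continuous correction onto $M'$. Assume $\varepsilon L\kappa\le1/2$. Starting from $x_0=x$, put $z_k=J(0,\hat p,x_k)$ and let $x_{k+1}$ be the $\mathbb R^n$–component of $\rho(z_k)$. Then

$$|x_{k+1}-x_k|\le\kappa\,d_M(z_k),\qquad d_M(z_{k+1})\le|z_{k+1}-\rho(z_k)|\le\varepsilon L|x_{k+1}-x_k|\le\tfrac12d_M(z_k).$$

There is a constant $r'>0$ such that, if $|\theta(0)|\le r'$ and $|\zeta|\le r'$, all $z_k$ stay in $\mathbb B_1(0)$. The points $(\hat p,x_k)$ then converge, uniformly in $\zeta$, to a point $\rho'(\zeta)\in M'$, and

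$$d_{M'}(\zeta)\le|\rho'(\zeta)-\zeta|\le2\kappa\,d_M(J(0,\zeta))\le2\kappa L_1\,d_{M'}(\zeta).\tag{3.5}$$

Let $K'$ be the constant given by the induction hypothesis for the family $(M')$ and the number $2\kappa L_1$. Put $r''=r'/(2\kappa K')$.

If $|\theta(0)|>r''$, take $\psi_i=\mathrm{id}$. Indeed, $|w_i(\Lambda z)|\ge r''/2\ge d_M(z)$ for $|z|\le r''/(2L_1)$.

If $|\theta(0)|\le r''$, then (3.5) gives $d_{M'}(0)\le r'/K'$. Hence $B'=\mathbb B_{r'/K'}(0)$ has a $K'$–Lipschitz $K'$–correction $\zeta\mapsto(\hat p,x+g_0(\zeta))$ onto $M'$. By (3.5),

$$|g_0(\zeta)|\le2\kappa K'L_1\operatorname{dist}\big((0,\zeta),J^{-1}(M)\big).$$

Thus the function equal to $g_0$ on $\{0\}\times B'$ and to $0$ on $J^{-1}(M)$ is well defined and Lipschitz with a constant $K''$. Extend it to a $K''$–Lipschitz map $g:\mathbb R^{m+n}\to\mathbb R^n$ by Kirszbraun's theorem.

Assume also $\varepsilon LK''\le1/2$. For $z=(p_1,\zeta)$, the contraction principle shows that

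$$s+\theta\big(\hat p,\ \varepsilon(x+g(s,\zeta))\big)=p_1$$

has a unique solution $s=s(z)$, which is uniformly Lipschitz in $z$. Put

$$\psi_i(z)=\big(p,\ x+g(s,\zeta)\big)=J\big(s,\ \hat p,\ x+g(s,\zeta)\big).$$

If $z=J(s_0,\zeta)\in M$, then $g(s_0,\zeta)=0$, so $s=s_0$ and $\psi_i(z)=z$. In general $w_i(\Lambda\psi_i(z))=s$. For $\zeta\in B'$, replacing $s$ by $0$ in the last expression for $\psi_i(z)$ gives a point of $M$. Therefore $d_M(\psi_i(z))\le L_1(1+K'')|s|$, which proves (3.4).

**Step 5: the choice of $\varepsilon$.** Put $\psi=\psi_b\circ\dots\circ\psi_1$ and $K_4=K_3^b$. Let $|z|\le c_3/K_4$ and $z^i=\psi_i\circ\dots\circ\psi_1(z)$. All $z^i$ lie in $\mathbb B_{c_3}(0)$, because the maps fix $0$. By (F2) and (3.4),

$$d_M(z^b)\le K_3K_4\,|w_i(\Lambda z^i)|,\qquad|z^b-z^i|\le2K_3K_4\,|w_i(\Lambda z^i)|.$$

The displacement $z^b-z^i$ is vertical, so it changes $w_i\circ\Lambda$ by at most $\varepsilon L|z^b-z^i|$. If $4\varepsilon LK_3K_4\le1$, it follows that $|w_i(\Lambda z^i)|\le2|w_i(\Lambda z^b)|$ for every $i$. Hence

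$$d_M(z^b)\le K_5\,\omega(\Lambda z^b),\qquad K_5=2K_3K_4L_1.$$

Since $\rho$ is vertical, we gain a factor $\varepsilon$ on passing to $N$:

$$d_N(\Lambda z^b)\le\varepsilon\,|\rho(z^b)-z^b|\le\varepsilon\kappa K_5\,\omega(\Lambda z^b).$$

Now fix $\varepsilon\le\min\{1,\varepsilon_0\}$ with $4\varepsilon LK_3K_4\le1$ and $\varepsilon\kappa K_5\le c_2$. By (3.2), the map $\Lambda^{-1}\circ\Psi\circ\Lambda\circ\psi$ is a correction onto $M$ of the ball of radius $\min\{c_3,\varepsilon/8\}/K_4$ about $0$. Its Lipschitz constant is at most $K_2K_4/\varepsilon$. □

To pass from (a) to (b), and for the applications, we show that approximate corrections suffice. Subanalyticity is not needed here.

**Lemma 12.** *Let $M$ be closed, $z^\star\in M$, $C\ge1$ and $r,\eta_0>0$. Suppose that for each $\eta\in(0,\eta_0]$ there is a continuous vertical map $g_\eta$ on $\mathbb B_r(z^\star)$ with*

$$|g_\eta(z)-z|\le C\big(d_M(z)+\eta\big),\qquad d_M(g_\eta(z))\le C\eta.\tag{3.6}$$

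*Then some ball centred at $z^\star$ has a $26C^2$–correction onto $M$.*

*Proof.* Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put $\eta_k=2^{-k}\eta_0$ and

$$f_k(z)=z+\chi\big(d_M(z)/\eta_k\big)\big(g_{\eta_k}(z)-z\big).$$

Then $|f_k(z)-z|\le2Cd_M(z)$ and $d_M(f_k(z))\le6C\eta_k$. Define $z_0=z$ and $z_{k+1}=f_k(z_k)$. For $k\ge1$ we have $|z_{k+1}-z_k|\le12C^2\eta_{k-1}$.

A point of $M$ never moves. Any other point stays fixed until the first index $k$ with $\eta_k<d_M(z)$. The length of its orbit is therefore at most

$$2Cd_M(z)+24C^2\eta_k\le26C^2d_M(z).$$

For $|z-z^\star|\le r/(1+26C^2)$ the iteration is thus well defined. It converges uniformly to the required correction. □

*Proof of Theorem 7.* All three properties are local, so we may assume that $M=\operatorname{gph}S$ is compact and definable. Proposition 8 gives (b) ⇒ (c), and (c) ⇒ (b) is trivial. If (b) holds, then $|R(p',x)-x|\le\kappa|p-p'|$ for $x\in S(p)$. Together with (F1), this gives (a).

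Assume (a), and put $D(p,x)=\operatorname{dist}(x,S(p))$. Near $(0,x^\star)$, Definition 1 implies that $D$ is $\ell$–Lipschitz in $p$, and hence that $d_M\le D\le(1+\ell)d_M$. Apply Lemma 11 to the family $(S(p))$ at a point of $S(p)$ nearest to $x^\star$, and use (F2). We obtain $K,r>0$ and, for each small $p$, a continuous map

$$R_p:\mathbb B_r(x^\star)\to S(p),\qquad|R_p(x)-x|\le KD(p,x).$$

These maps need not depend continuously on $p$.

Given $\eta>0$ and $\nu\in\mathbb Z^m$, choose a continuous $\chi_\nu:\mathbb R^m\to[0,1]$ equal to $1$ where $|p-\eta\nu|_\infty\le\eta/2$ and to $0$ where $|p-\eta\nu|_\infty\ge\eta$. For each of the $2^m$ classes of $\mathbb Z^m$ modulo $2$, consider

$$(p,x)\longmapsto\Big(p,\ x+\sum_{\nu\text{ in the class}}\chi_\nu(p)\big(R_{\eta\nu}(x)-x\big)\Big).$$

At most one term of the sum is nonzero. Let $g_\eta$ be the composition of these $2^m$ maps.

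Each map moves $x$ by at most $K(D+\ell\sqrt m\,\eta)$, and so multiplies $D+\eta$ by at most a constant. In particular, $g_\eta$ is defined on a fixed ball for all small $\eta$. For each $p$, one of the maps has $\chi_\nu(p)=1$, and immediately after it $D\le\ell\sqrt m\,\eta$. Thus (3.6) holds, and Lemma 12 gives (b). □

**Corollary 13.** *Let $S$ satisfy the hypothesis of Theorem 7 and one of (a), (b), (c). There are $K,\delta>0$ with the following property. Every $\mu$–Lipschitz selection of $S$, defined on an arbitrary subset of $\mathbb B_\delta(0)$ and with values in $\mathbb B_\delta(x^\star)$, extends to a $K(1+\mu)$–Lipschitz selection on $\mathbb B_\delta(0)$. In particular, a $K$–Lipschitz selection passes through every point of the graph near $(0,x^\star)$.*

*Proof.* Extend the selection by Kirszbraun's theorem and project onto $\mathbb B_\delta(x^\star)$. If $\sigma$ is the resulting map, take $p\mapsto R(p,\sigma(p))$, with $R$ as in (c). □

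## 4. Conditions in terms of Jacobians

We return to (1.2). By Theorem 7, it is enough to run a Newton–type iteration with continuous steps. No Lipschitz estimate for its limit is required. For $A\in\partial^\circ F(x^\star)$, let $S_A(p)$ be the solution set of

$$p\in F(x^\star)+H(x^\star)+\big(A+\nabla H(x^\star)\big)(x-x^\star)+G(x).\tag{4.1}$$

**Theorem 14.** *Let $F$ be locally Lipschitz and subanalytic, let $H$ be strictly differentiable at $x^\star\in S(0)$, and let $G$ have a closed subanalytic graph. Assume:*

**($\mathcal P$)** *For every $A\in\partial^\circ F(x^\star)$, the map $S_A$ is pseudo–Lipschitz and linearly locally contractible around $(0,x^\star)$.*

*Then the solution map $S$ of (1.2) has a Lipschitz solution operator near $(0,x^\star)$. Consequently the conclusion of Corollary 13 holds for $S$.*

The dimensions $n$ and $m$ are arbitrary, and $H$ need not be subanalytic. Strict differentiability of $H$ follows from the Hölder condition on divided differences used in [1]. The continuity conditions on $\partial^\circ F$ imposed there are not needed.

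*Proof.* Suppose first that $H$ is affine. After absorbing it into $F$ and translating, we may assume $H=0$, $x^\star=0$ and $F(0)=0$. Put $M=\operatorname{gph}S$ and $\Gamma=\operatorname{gph}G$.

By Theorem 7, each $S_A$ has a Lipschitz solution operator $R_A$. For small $u=(x,y)\in\mathbb R^n\times\mathbb R^m$ and $v\in\mathbb R^m$, put

$$x'=R_A(Ax+y+v,\,x),\qquad P_A(u,v)=\big(x',\ y+v+A(x-x')\big).$$

The map $P_A$ takes values in $\Gamma$ and increases $Ax+y$ by exactly $v$. It is Lipschitz, with a constant $\kappa_A\ge1$, and $P_A(u,0)=u$ for $u\in\Gamma$.

Cover $\partial^\circ F(0)$ by finitely many open balls with centres $A_1,\dots,A_q$ in this set and radii $1/(4\kappa_{A_i})$. Their union contains a compact convex neighbourhood $\mathcal A$ of $\partial^\circ F(0)$. Take a continuous partition of unity $(\lambda_i)$ on $\mathcal A$ subordinate to these balls, and put $\kappa=\max_i\kappa_{A_i}$. For all small $\eta$, mollification gives a smooth map $F_\eta$ with

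$$|F_\eta-F|\le\eta,\qquad\nabla F_\eta\in\mathcal A$$

on a fixed ball about $0$.

For $u=(x,y)\in\Gamma$, let $v=p-F_\eta(x)-y$ be the residual, and put $A=\nabla F_\eta(x)$. Define a damped Newton step, with $0<\tau\le1$, by

$$u^0=u,\qquad u^i=P_{A_i}\big(u^{i-1},\,\tau\lambda_i(A)v\big),\qquad u^+=u^q.\tag{4.2}$$

The total length of these moves is at most $\kappa\tau|v|$. The increase of $Ax+y$ differs from $\tau v$ by

$$\Big|\sum_i(A-A_i)(x^i-x^{i-1})\Big|\le\tau|v|/4.$$

Choose $\tau=\tau(\eta)$ so small that $\nabla F_\eta$ varies by at most $1/(4\kappa)$ over distances $\kappa\tau$. For $|v|\le1$, the new residual is then at most $(1-\tau/2)|v|$. Hence the iteration (4.2) has length at most $2\kappa$ times the initial residual. It converges uniformly for $(p,u)$ in a neighbourhood of the origin that does not depend on $\eta$.

Given $z=(p,x)$, start the iteration at $P_{A_1}\big((x,p-F(x)),0\big)$. The bi–Lipschitz map $(p,x)\mapsto(x,p-F(x))$ sends $M$ to $\Gamma$. By (F2), both the initial displacement and the initial residual are therefore at most a constant times $d_M(z)+\eta$. The limit $(x_\infty,y_\infty)$ is continuous in $z$ and satisfies $p=F_\eta(x_\infty)+y_\infty$. Thus $g_\eta(z)=(p,x_\infty)$ satisfies (3.6). Lemma 12 and Theorem 7 give a Lipschitz solution operator.

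For general $H$, let $R$ be a $K$–Lipschitz solution operator for the problem in which $H$ is replaced by its affine approximation at $x^\star$. The remainder $h$ vanishes at $x^\star$ and is $1/(2K)$–Lipschitz near it. For $(p,x)$ near $(0,x^\star)$, the map $\xi\mapsto R(p-h(\xi),x)$ is a contraction of a small ball about $x^\star$. Its fixed point is $2K$–Lipschitz in $(p,x)$, belongs to $S(p)$, and equals $x$ when $x\in S(p)$. The bound in (1.4) follows from (F2). □

**Corollary 15.** *Let $F$, $H$ and $x^\star$ be as in Theorem 14, and let $G$ have a closed, convex, subanalytic graph. Suppose that, for every $A\in\partial^\circ F(x^\star)$, the inclusion (4.1) is solvable for all $p$ near $0$. Then $S$ has a Lipschitz solution operator near $(0,x^\star)$.*

*Proof.* Each $S_A$ has a closed convex graph and is pseudo–Lipschitz by the Robinson–Ursescu theorem [18]. Its values are convex, hence $1$–contractible. □

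This covers nonsmooth subanalytic systems of equations, inequalities and convex subanalytic conic constraints. For $G=\{0\}$ and $H=0$, it answers Dontchev's question for subanalytic maps, with a Lipschitz right inverse. The next criterion imposes no condition on convex combinations of Jacobians.

**Corollary 16.** *Let $F$ be locally Lipschitz and subanalytic, with $F(x^\star)=0$. Suppose that on a ball about $x^\star$ it is a uniform limit of $C^1$ maps $F_j$ satisfying $|\nabla F_j(x)^Tv|\ge c|v|$ for all $x$, $v$ and $j$, where $c>0$. Then $F^{-1}$ has a Lipschitz solution operator near $(0,x^\star)$.*

*Proof.* Given $\eta$, choose $j$ with $|F_j-F|\le\eta$. Replace (4.2) by

$$x^+=x+\tau\,\nabla F_j(x)^\dagger\big(p-F_j(x)\big).$$

The pseudo–inverse is continuous in $x$ and has norm at most $1/c$. For small $\tau$, the residual again decreases by the factor $1-\tau/2$. The limit defines a map satisfying (3.6), so Lemma 12 and Theorem 7 apply. □

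**Remark 17.** Subanalyticity cannot be dropped from Theorem 7. Let $S(p)$ be the von Koch arc for every $p$. Any two of its points bound a subarc of diameter comparable to their distance, so (a) holds. The construction of Lemma 11 with continuous fillings gives (b). The arc contains no nonconstant rectifiable curve, so (c) fails.

**Remark 18.** Linear contractibility cannot be replaced by topological triviality. Consider

$$F:\mathbb C^2\to\mathbb C,\qquad F(z,w)=z^2/|z|+|w|^2w,$$

where $z^2/|z|$ is $0$ at $z=0$. This map is semialgebraic and locally Lipschitz. Polar coordinates in $z$ show that $F^{-1}$ is pseudo–Lipschitz with $\ell=1$. The map $(z,w)\mapsto(z,F(z,w))$ is a homeomorphism, so continuous selections pass through every point of the graph.

A Lipschitz selection through the origin would satisfy $z(p)^2/|z(p)|=p+O(|p|^3)$. On a small circle, the left side has even winding number and the right side has winding number one. Hence no such selection exists.

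**Remark 19.** Conversely, (a) does not make the family of solution sets topologically trivial. For $p\in\mathbb R$, let

$$S(p)=(\mathbb R\times\{0\})\cup(\{0\}\times\mathbb R_+)\cup(\{p\}\times\mathbb R_-).$$

This map is pseudo–Lipschitz, and contraction along the branches shows that its values are $\sqrt2$–contractible. The tree $S(0)$ has a vertex of degree four, and the other trees do not.

## Conclusion

For solution maps with locally closed subanalytic graph, the pseudo–Lipschitz property and linear local contractibility together characterize the local existence of a Lipschitz solution operator. A continuous iteration with a linear error bound is therefore enough to establish Lipschitz stability, and this yields the criteria of Section 4.

The proof gives constants that are uniform in definable families but are not explicit. We do not claim that the operator is subanalytic. Contractibility is necessary for a Lipschitz solution operator, but not for the existence of a single Lipschitz selection.
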